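# When Does One Betti Number Dominate a High-Dimensional Random Čech Complex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the thermodynamic limit, the expected Euler characteristic curve of a random Čech complex is explicit, whereas the Betti curves are not. Its sign changes led Bobrowski and Kahle to conjecture that the Betti numbers become dominant one after another. We study this for uniform samples in $\mathbb R^d$, letting first the sample size and then $d$ tend to infinity. For degrees $1\le k=o(d/\log d)$, we find an asymptotic formula for the $k$-th Betti curve on an explicit range of scales. Each of these Betti numbers is the largest one at some scale. However, the greatest share of the total homology which it attains is governed by a theta function of $k/\sqrt d$. This share tends to $1$ for $k\ll\sqrt d$, crosses $1/2$ at $k\approx0.564\sqrt d$, and tends to $0$ for $\sqrt d\ll k\ll d/\log d$. No bounded density yields a larger share. Moreover, at all scales between $e^{-o(\sqrt d)}$ and $d^{2-\varepsilon}$, the Euler characteristic is negligible compared with the sum of the Betti numbers. If dominance means carrying most of the homology, the conjecture is therefore false in all sufficiently high dimensions.

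## 1 Introduction

A basic way to assign a shape to a finite set $X\subset\mathbb R^d$ is the *Čech complex* $\mathcal C_r(X)$, whose simplices are the subsets of $X$ that fit into a closed ball of radius $r$. Let $X_n$ consist of $n$ independent uniform points in $[0,1]^d$, and let $\omega_d$ be the volume of the unit ball. In the *thermodynamic regime* $n\omega_dr_n^d\to\Lambda\in\,]0,\infty[$, the Betti numbers of $\mathcal C_{r_n}(X_n)$, divided by $n$, converge to limits $\overline\beta_k(\Lambda)$. For $d\ge2$, no formula for these Betti curves is known. Their alternating sum, on the other hand, is classical:

$$\overline\chi(\Lambda)=e^{-\Lambda}P(\Lambda),\qquad P(\Lambda)=\sum_{k=0}^{d-1}(-1)^kp_k\Lambda^k,\qquad p_k>0 .$$

How much of the homology does this one curve reflect? For $d=3$ it is first positive, then negative, then positive again. This led Bobrowski and Kahle [5, Section 5.3] to conjecture that every Betti number is dominant in a regime of its own, as happens for random flag complexes [13]. Fleckenstein and Hellmer [10] expressed the curve of any bounded density as an integral transform of $\overline\chi$. They found planar densities for which it never changes sign, so the conjecture does not extend to all distributions. The uniform case, which motivated it, remained open.

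We answer the question as $d\to\infty$ for degrees $o(d/\log d)$, by computing the Betti curves themselves. Write

$$B(\Lambda)=\sum_j\overline\beta_j(\Lambda),\qquad \vartheta_\pm(\kappa)=\sum_{m\in\mathbb Z}(\pm1)^me^{-m^2/(4\kappa^2)},$$

with the conventions $\vartheta_\pm(0)=1$ and $\vartheta_+(\infty)=\infty$.

**Theorem 1.1.** *Let $d\to\infty$ and $1\le k=o(d/\log d)$.*

*i) Uniformly for $(1+\frac3{2k})^{-d/2}\le\Lambda\le k+\sqrt{k\log d}$,*
$$\overline\beta_k(\Lambda)=(1+o(1))\,p_k\Lambda^k\int_0^\infty\exp\Big(-u-\Lambda e^{\sqrt{2du/k}}\Big)\,du .$$

*ii) For large $d$, there is a scale at which $\overline\beta_k$ is strictly larger than every other Betti number.*

*iii) If $k/\sqrt d\to\kappa\in[0,\infty]$, then*
$$\sup_{\Lambda>0}\frac{\overline\beta_k(\Lambda)}{B(\Lambda)}\longrightarrow\frac1{\vartheta_+(\kappa)} .$$

*Independently of $k$, if $e^{-o(\sqrt d)}\le\Lambda\le d^{2-\varepsilon}$ for a fixed $\varepsilon>0$, then $\overline\chi(\Lambda)/B(\Lambda)\to0$.*

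These statements are contained in Theorems 3.1, 4.1 and 5.1. The conjecture is informal, and its two natural readings have different answers. In the degrees covered, every Betti number takes a turn at being the largest. But the homology concentrates in that degree only if $k=o(\sqrt d)$. By Corollary 4.3, passing to another bounded density cannot help.

We now place this among earlier results. The limits $\overline\beta_k$ were constructed by Yogeshwaran, Subag and Adler [18], and general densities were treated by Goel, Trinh and Tsunoda [11]. In fixed dimension, Betti numbers have been estimated for small scales [12, 16] and for large scales [3, 7]. Sparse random geometric graphs in growing dimension are studied in [8]. Bobrowski and Skraba [6] compare the zeros of $\overline\chi$ with topological phase transitions by simulation in low dimensions. We know of no earlier asymptotic formula for the Betti curves at the scales where they compete.

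Our method builds on the Morse theory of the distance function [2, 4]. Critical simplices of a Poisson process were counted by Edelsbrunner, Nikitenko and Reitzner [9], and the splitting of a random simplex into size and shape goes back to Miles [14]. Certifying a cycle by a critical point with an empty neighbourhood is an idea of Bobrowski and Weinberger [7]. Cancelling a simplex against an early coface is related to [3] and to the apparent pairs of [1]. What we add is that, in high dimension, these two devices give matching bounds.

## 2 Background

Homology has coefficients in a fixed field. The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless stated otherwise. We write $\operatorname{rad}(\sigma)$ for the radius of the smallest ball containing $\sigma$.

**Definition 2.1.** A non-degenerate $k$-simplex $\sigma$, $k\ge1$, has a circumsphere in its affine hull. We call the centre and radius $R$ of this sphere the *centre* and *radius* of $\sigma$, and $R^d$ its *birth time*. The simplex is *well-centred* if the centre lies in its relative interior. In that case $\operatorname{rad}(\sigma)=R$, and the *depth* $a(\sigma)$ is the distance from the centre to the relative boundary, divided by $R$. A well-centred $\sigma\subseteq X$ is *critical* if the $d$-dimensional ball of radius $R$ about its centre contains no other point of $X$.

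Let $\mathcal P$ be a stationary Poisson process of intensity $1/\omega_d$, so that a ball of radius $r$ contains $\Lambda=r^d$ points on average. The *rate* of a quantity is its expectation for $\mathcal P\cap W$, divided by $\mathbb E|\mathcal P\cap W|$, in the limit as the cube $W$ grows. Counts of simplices defined by conditions of bounded range have negligible boundary effects, and we compute their rates with the Mecke formula.

**Theorem 2.2** ([18], [11]). *The rate $\overline\beta_k(\Lambda)$ of $\beta_k(\mathcal C_r)$, where $r^d=\Lambda$, exists. If $X_n$ is an i.i.d. sample from a distribution $F$ with bounded density $f$, and $n\omega_dr_n^d\to\Lambda$, then almost surely*
$$n^{-1}\beta_k(\mathcal C_{r_n}(X_n))\longrightarrow\overline\beta{}^F_k(\Lambda)=\int_{\mathbb R^d}f(x)\,\overline\beta_k(\Lambda f(x))\,dx. \tag{1}$$

**Theorem 2.3** ([2], [4]). *Almost surely, the homotopy type of $\mathcal C_r(\mathcal P\cap W)$ changes only at radii of critical simplices. At such a radius, the critical simplex is the only simplex which enters.*

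Let $\gamma_k(\Lambda)$ be the rate of critical $k$-simplices born by time $\Lambda$. Each of them raises $\beta_k$ by one or lowers $\beta_{k-1}$ by one, and $\mathcal C_r$ is contractible for large $r$. Hence $\overline\chi=1+\sum_{k=1}^d(-1)^k\gamma_k$ and, for $k\ge1$,

$$\overline\beta_k(\Lambda)\le\gamma_k(\Lambda),\qquad \overline\beta_k(\Lambda)\le\gamma_{k+1}(\infty)-\gamma_{k+1}(\Lambda),\qquad\overline\beta_1\ge\gamma_1-\gamma_2-1. \tag{2}$$

The unbounded radii in the second inequality are harmless. The centre of a critical simplex lies in $W$, so a proportion of its ball depending only on $d$ lies in $W$, and dominated convergence applies.

Finally, we need the classical formula for the Euler characteristic of an isotropic Boolean model, specialized to balls. Here $[z^d]$ extracts the coefficient of $z^d$.

**Theorem 2.4** ([17, Section 9.1]). *Put $b_i=\omega_{d-i}/(i!\,\omega_i\omega_d)$ and $\varphi(z)=\sum_{i=1}^db_iz^i$. Then*
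$$P(\Lambda)=-\frac{[z^d]\,e^{-\Lambda\varphi(z)}}{b_d\Lambda}. \tag{3}$$

In particular $p_0=1$ and $p_1,\dots,p_{d-1}>0$. For $d=3$, formula (3) gives the familiar polynomial $1-3\Lambda+\frac{3\pi^2}{32}\Lambda^2$.

## 3 A Formula for the Betti Curves

We begin with the picture behind the formula. For $k\ll d/\log d$, a typical critical $k$-simplex is almost regular, so its facets are much older than the simplex itself. By the time it is born, its boundary has been coned off from a nearby point, and it creates a cycle. This cycle dies when the first coface arrives. Thus $\overline\beta_k$ should count the critical $k$-simplices without a coface.

To make this precise, let $|S^d|$ be the area of the unit sphere in $\mathbb R^{d+1}$ and put

$$g_k=\Big(\frac{|S^d|}{\omega_d}\Big)^k\frac{\Gamma\big(\frac{dk+d-k+1}2\big)}{\Gamma(k+2)\,\Gamma\big(\frac{dk}2+1\big)\,\Gamma\big(\frac{d-k+1}2\big)}, \tag{4}$$

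$$J_k(\Lambda)=\int_0^\infty\exp\Big(-u-\Lambda e^{\sqrt{2du/k}}\Big)du,\qquad \lambda_k=\Big(1+\frac3{2k}\Big)^{-d/2}.$$

**Theorem 3.1.**

*i) For $1\le k\le cd$ and all $\Lambda\ge\lambda_k$,*
$$\overline\beta_k(\Lambda)\ge(1-Cke^{-cd/k})\,g_k\Lambda^kJ_k(\Lambda).$$

*ii) If $1\le k=o(d/\log d)$, then $p_k\sim g_k$, and $\overline\beta_k(\Lambda)\sim g_k\Lambda^kJ_k(\Lambda)$ uniformly for $\lambda_k\le\Lambda\le k+\sqrt{k\log d}$.*

Restricting the integral to $u\le k/(2d(1+\Lambda)^2)$ and to $u\le d/(100k)$, respectively, gives

$$J_k(\Lambda)\ge\frac{c\,e^{-\Lambda}}{d(1+\Lambda)^2}\ \text{ for all }\Lambda,\qquad J_k(\Lambda)\ge1-2e^{-d/(100k)}\ \text{ for }\Lambda\le e^{-d/(4k)}. \tag{5}$$

We first count simplices and describe their shapes, by which we mean their similarity classes.

**Lemma 3.2.** *Let $1\le k\le d$, and let $\Sigma_k$ be the simplex spanned by $k+1$ independent uniform points of $S^d$. The rate of $k$-simplices with vertices in $\mathcal P$, birth time at most $s$ and shape in a given measurable set $\mathcal S$ is $g_ks^k\,\mathbb P(\Sigma_k\in\mathcal S)$. The squared distance from $0$ to the affine hull of $\Sigma_k$ has the law $\mathrm{Beta}(\frac{d-k+1}2,\frac{dk}2)$.*

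*Proof.* We use two classical densities [15, Sections 2.1 and 5.1], in which $\Gamma_k$ is the multivariate gamma function. Under Lebesgue measure on $(\mathbb R^d)^k$, the Gram matrix $M$ of the edge vectors $v_i-v_0$ has density
$$\pi^{dk/2}\,\Gamma_k(\tfrac d2)^{-1}(\det M)^{(d-k-1)/2}.$$
The Gram matrix $G$ of the vertices of $\Sigma_k$ has, in its off-diagonal entries, the density
$$\Gamma(\tfrac{d+1}2)^{k+1}\,\Gamma_{k+1}(\tfrac{d+1}2)^{-1}(\det G)^{(d-k-1)/2}.$$
The affine map $G\mapsto M$ has Jacobian $2^k$. The affine hull of $\Sigma_k$ is at distance $\sqrt{1-R^2}$ from $0$, so $\det G=(1-R^2)\det M$. Moreover, $\Gamma_{k+1}(\frac{d+1}2)=\pi^{k/2}\Gamma(\frac{d+1}2)\Gamma_k(\frac d2)$. It follows that, up to congruence, $\Sigma_k$ has density
$$|S^d|^{-k}(1-R^2)^{(d-k-1)/2}\,\mathbb 1_{R<1}$$
with respect to Lebesgue measure on edge vectors in $\mathbb R^d$.

By homogeneity, Lebesgue measure is the product of a law of the shape and a measure $V\,d(R^{dk})$, for a constant $V$. The density above involves only $R$. So $\Sigma_k$ has this same law of the shape, and $1-R^2$ has the stated beta law. Normalization gives
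$$|S^d|^{-k}\,V\,\tfrac{dk}2\,\mathrm B\big(\tfrac{dk}2,\tfrac{d-k+1}2\big)=1.$$
By the Mecke formula, the rate of all simplices born by time $s$ is $Vs^k/((k+1)!\,\omega_d^k)=g_ks^k$. $\square$

With $q_k=g_k\,\mathbb P(\Sigma_k\text{ is well-centred})$, we obtain

$$\gamma_k(\Lambda)=q_k\int_0^\Lambda ks^{k-1}e^{-s}ds,\qquad p_k+\frac{p_{k-1}}k=q_k\le g_k. \tag{6}$$

The second identity comes from differentiating $e^{-\Lambda}P=1+\sum(-1)^k\gamma_k$.

*Example.* We have $g_0=1$ and $g_1=q_1=2^{d-1}$. For $d=2$, the rate of triangles with empty circumdisc is $2!\,g_2=2$, as it must be for a planar Delaunay triangulation.

**Lemma 3.3.** *Let $d\ge4$ and put $L(x)=\log g_x$ for real $x\in[0,d]$, using (4). Then $L''(x)\le-d/(4(x+1)^2)$. For $1\le x\le d/2$,*
$$L'(x)=\frac d2\log\Big(1+\frac1x\Big)+O(\log d),\qquad L''(x)=-\frac d{2x(x+1)}+O\Big(\frac1x\Big).$$

*Proof.* With $\psi=\Gamma'/\Gamma$,
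$$L''(x)=\tfrac{(d-1)^2}4\psi'\big(\tfrac{(d-1)x+d+1}2\big)-\tfrac{d^2}4\psi'\big(\tfrac{dx}2+1\big)-\tfrac14\psi'\big(\tfrac{d-x+1}2\big)-\psi'(x+2).$$
The bounds $1/z<\psi'(z)<1/(z-\frac12)$ give the expansion of $L''$. They also give $L''(x)\le\frac d2\big(\frac1{x+1}-\frac1{x+2/d}\big)$, which implies the inequality. The expansion of $L'$ follows from $\psi(z)=\log z+O(1/z)$ and $|S^d|/\omega_d\asymp\sqrt d$. $\square$

Call a $k$-simplex *deep* if it is well-centred and has depth at least $0.95/k$. A regular simplex has depth $1/k$.

**Lemma 3.4.** *For $1\le k\le cd$, the simplex $\Sigma_k$ is deep with probability at least $1-Cke^{-cd/k}$.*

*Proof.* Edges have depth $1$, so let $k\ge2$. Fix a vertex $v$. Let $he$, with $|e|=1$, be the point nearest to $0$ in the affine hull of the opposite facet. Put $\xi=\langle v,e\rangle$, and let $w\le1$ be the distance from $v$ to the linear span of that facet.

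The centre of $\Sigma_k$ is the projection of $0$ onto the affine hull of $\Sigma_k$. Its signed distance $D$ from the affine hull of the facet, counted positive towards $v$, therefore satisfies
$$D=\frac{h(h-\xi)}{\sqrt{(h-\xi)^2+w^2}},\qquad R^2=1-h^2+D^2 .$$

By Lemma 3.2, $h^2$ is distributed as $Y/(Y+Z)$ for independent chi-square variables with $d-k+2$ and $d(k-1)$ degrees of freedom. Chernoff's bound gives $h\ge0.99/\sqrt k$ except with probability $Ce^{-cd}$. Since $v$ is independent of $e$, the usual estimate for spherical caps gives $\xi\le0.01/\sqrt k$ except with probability $e^{-cd/k}$.

On these events, $D\ge0.97/\sqrt{k(k+1)}$ and $1-h^2\le1.02(k-1)/k$. Hence $D/R\ge0.97/(\sqrt{1.02}\,k)>0.95/k$. Now take a union bound over $v$. $\square$

Next we turn to topology. Call a point $y\notin\sigma$ a *witness* for $\sigma$ if
$$\operatorname{rad}\big((\sigma\setminus\{v\})\cup\{y\}\big)<\operatorname{rad}(\sigma)\quad\text{for all }v\in\sigma.$$

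**Lemma 3.5.** *Let $k\ge1$ and $X=\mathcal P\cap W$. Almost surely, $\beta_k(\mathcal C_r(X))$ is*

*i) at least the number of $k$-simplices of $\mathcal C_r$ which have a witness in $X$ and no proper coface in $\mathcal C_r$;*

*ii) at most the number of critical $k$-simplices $\sigma\in\mathcal C_r$ which have no witness $y\in X$ with $\sigma\cup\{y\}\in\mathcal C_r$.*

*Proof.* i) For each such $\sigma$, choose a witness $y$. Then $\partial(\sigma\cup\{y\})$ is a cycle of $\mathcal C_r$, consisting of $\sigma$ and of simplices which enter strictly earlier. In a non-trivial linear combination of these cycles, a latest $\sigma$ keeps its non-zero coefficient. As $\sigma$ has no proper coface, the combination is not a boundary.

ii) By Theorem 2.3, as $t$ increases to $r$, the image of $H_k(\mathcal C_t)\to H_k(\mathcal C_r)$ grows only when a critical $k$-simplex $\sigma$ enters, and then by at most one dimension. Suppose that $\sigma$ has a witness $y$ with $\sigma\cup\{y\}\in\mathcal C_r$. Subtracting a multiple of the boundary $\partial(\sigma\cup\{y\})$ turns any new cycle into one which was present before. So the image does not grow at $\sigma$. $\square$

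It remains to locate cofaces and witnesses.

**Lemma 3.6.** *Let $\sigma$ be a well-centred $k$-simplex with centre $0$ and radius $1$, where $1\le k<d$. Let $|y|>1$, let $y'$ be the projection of $y$ onto the span of $\sigma$, and put $w=|y-y'|$. Let $\rho\ge1$ and $0<\eta<1$.*

*i) If $\operatorname{rad}(\sigma\cup\{y\})\le\rho$, then $\log|y|\le\operatorname{arcosh}\rho$.*

*ii) If $|y'|\le\eta|y|$ and $\log|y|\le(1-\eta)\operatorname{arcosh}\rho$, then $\operatorname{rad}(\sigma\cup\{y\})\le\rho$.*

*iii) If $\sigma$ is deep, $|y'|\le|y|/200$ and $|y|^2\le1+1.7/k$, then $y$ is a witness.*

*iv) If $|y|\le2$ and $|y|^2<1+a(\sigma)w^2/3$, then $y$ is a witness.*

*Proof.* i) Averaging $|z-v|^2$ over the vertices $v$, with the barycentric coordinates of $0$ as weights, gives $1+|z|^2$. So a ball of radius $\rho$ containing $\sigma$ has its centre within $\sqrt{\rho^2-1}$ of $0$. Thus $|y|\le\rho+\sqrt{\rho^2-1}$.

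ii) Let $z$ be the positive multiple of $y-y'$ of length $(|y|^2-1)/(2w)$. All points of $\sigma\cup\{y\}$ have distance $\sqrt{1+|z|^2}$ from $z$. Since $w\ge(1-\eta)|y|$ and $\sinh$ is convex on $[0,\infty[$,
$$|z|\le\frac{\sinh\log|y|}{1-\eta}\le\sqrt{\rho^2-1}.$$

For iii) and iv), fix a facet. Let $ae$, with $|e|=1$, be the projection of $0$ onto its affine hull, so that $a(\sigma)\le a\le1$. Put $b=a-\langle y,e\rangle$ and $\tau=|y|^2-1$. The distance of $y$ from this affine hull is $H=\sqrt{w^2+b^2}$. Let $\nu$ be the unit normal to the hull pointing towards $y$.

The point $ae+t\nu$ has squared distance $1-a^2+t^2$ from the vertices of the facet. For $t=a$, its squared distance from $y$ is $1+\tau-2a(H-b)$. Taking $t$ slightly below $a$, we see that it suffices to show
$$\tau<2a(H-b). \tag{7}$$

In case iv), this follows from $H-b\ge w^2/(2H)$ and $H\le3$.

In case iii), we have $\tau\le1.8a$ and $|y'|\le0.01$. The function $\Phi(\tau)=2a(\sqrt{1+\tau+a^2}-a)-\tau$ is concave, with $\Phi(0)\ge0.8a$ and $\Phi(2a)=0$. So $\Phi(\tau)\ge0.08a$. The expression $\sqrt{w^2+b^2}-b$ is $1$-Lipschitz in $w$ and $2$-Lipschitz in $b$, and $w,b$ are within $0.01$ of $|y|,a$. Hence $2a(H-b)-\tau\ge\Phi(\tau)-0.06a>0$, which is (7). $\square$

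*Proof of Theorem 3.1.* Write the birth time of a simplex as $s=\Lambda e^{-u/k}$ with $u\ge0$. By Lemma 3.2, simplices occur with rate $g_k\Lambda^ke^{-u}du$, and their shape is independent of $u$.

Rescale a given simplex to have centre $0$ and radius $1$. The remaining points form a Poisson process with $st^d$ points on average in a ball of radius $t$. The filtration radius becomes $\rho=e^{u/(kd)}$. Put $\ell(u)=d\operatorname{arcosh}\rho$. From $\cosh x\le e^{x^2/2}$ and $\operatorname{arcosh}\rho=\log\rho+\log(1+\sqrt{1-\rho^{-2}})$ we get

$$\sqrt{2du/k}\le\ell(u)\le\sqrt{2du/k}+u/k. \tag{8}$$

Fix $0<\eta\le1/200$ and put $u_0=\eta^2d/k$. Then

$$e^{\ell(u_0)}\le e^{0.01d/k},\qquad(1+1.7/k)^{d/2}\ge e^{0.49d/k}. \tag{9}$$

By Markov's inequality, the directions with $|y'|\le\eta|y|$ make up a proportion at least $1-k/(d\eta^2)$ of the sphere.

*Lower bound.* Take $\eta=1/200$ and consider a deep simplex with $u\le u_0$. By Lemma 3.6 i), it has no proper coface if the ball of radius $e^{\ell(u)/d}$ contains no further point. By (8), this has probability
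$$\exp\big(-se^{\ell(u)}\big)\ge\exp\big(-\Lambda e^{\sqrt{2du/k}}\big).$$
By (9) and $\Lambda\ge\lambda_k$, the expected number of points outside this ball which satisfy Lemma 3.6 iii) is at least
$$\frac s4\Big(1+\frac{1.7}k\Big)^{d/2}\ge\frac{e^{-u_0/k}}4\Big(\frac{k+1.7}{k+1.5}\Big)^{d/2}\ge\frac14e^{d/(30k)}.$$
So, independently of the ball being empty, there is a witness with probability at least $1-Ce^{-cd/k}$.

The integrand of $J_k$ is $e^{-u}$ times a decreasing function, so the range $u>u_0$ carries at most a proportion $e^{-u_0}$ of $J_k$. Lemmas 3.4 and 3.5 i) now give assertion i).

*Upper bound.* Let $k=o(d/\log d)$. We split the simplices counted in Lemma 3.5 ii) into three classes.

First take deep simplices with $u\le u_0$. By (9), every point satisfying Lemma 3.6 ii) also satisfies Lemma 3.6 iii). For large $d$, the expected number of such points is at least
$$(1-\eta)s\big(e^{(1-\eta)\ell(u)}-1\big)\ge s\big(e^{(1-\eta)^2\ell(u)}-1\big).$$
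To be counted, the simplex needs both this region and the unit ball to be empty. By (8) and $u/k\le\eta\sqrt{2du/k}$, this has probability at most
$$\exp\big(-se^{(1-\eta)^2\ell(u)}\big)\le\exp\big(-\Lambda e^{(1-3\eta)\sqrt{2du/k}}\big).$$
Substituting $u'=(1-3\eta)^2u$ shows that this class has rate at most $(1-3\eta)^{-2}g_k\Lambda^kJ_k(\Lambda)$.

Second, take deep simplices with $u>u_0$. Using only the region which belongs to $u_0$, we bound the same probability by $\exp(-se^{\eta d/k})$. This class thus has rate at most
$$g_k\int_0^{\Lambda e^{-u_0/k}}ks^{k-1}\exp\big(-se^{\eta d/k}\big)ds\le g_k\min\big(\Lambda^ke^{-u_0},\,k!\,e^{-\eta d}\big).$$
By (5), this is $o(g_k\Lambda^kJ_k)$. For $\Lambda\le1$ use the first term and $u_0\gg\log d$. For $\Lambda\ge1$ use the second, together with $k!\,e^{\Lambda}=e^{o(d)}$.

Third, by Lemma 3.4, the critical simplices which are not deep have rate at most $Cke^{-cd/k}g_k\int_0^\Lambda ks^{k-1}e^{-s}ds$. For $\Lambda\le k$,
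$$\int_0^\Lambda ks^{k-1}e^{-s}ds=k!\,e^{-\Lambda}\sum_{i\ge k}\frac{\Lambda^i}{i!}\le(k+1)\Lambda^ke^{-\Lambda}. \tag{10}$$
For $k\le\Lambda\le k+\sqrt{k\log d}$, the integral is at most $k!\le e\sqrt{kd}\,\Lambda^ke^{-\Lambda}$, by Stirling's formula. Since $e^{-cd/k}$ decays faster than any power of $d$, this class is also negligible by (5).

Letting $\eta\to0$ proves the asymptotic formula. Finally, $q_k\sim g_k$ by Lemma 3.4, and $p_{k-1}\le g_{k-1}=o(g_k)$ by Lemma 3.3. So (6) gives $p_k\sim g_k$. $\square$

*Remark.* For $k=o(d/\log d)$ and $\lambda_k\le\Lambda\le e^{-d/(4k)}$, the theorem reads $\overline\beta_k\sim p_k\Lambda^k\sim\gamma_k$. In this range the weak Morse inequality is asymptotically an equality, and a single monomial of $P$ gives a Betti curve.

## 4 Dominance of Betti Numbers

We now compare different degrees at one scale. For real $x\ge1$ put $\Lambda_x=e^{-L'(x)}$. This is the scale at which the log-concave function $j\mapsto g_j\Lambda^j$ has its maximum at $x$.

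**Theorem 4.1.** *Let $1\le k=o(d/\log d)$. For large $d$, we have $\overline\beta_k(\Lambda_k)>\overline\beta_j(\Lambda_k)$ for all $j\ne k$. If $k/\sqrt d\to\kappa\in[0,\infty]$, then*
$$\sup_{\Lambda>0}\frac{\overline\beta_k(\Lambda)}{B(\Lambda)}\longrightarrow\frac1{\vartheta_+(\kappa)}.$$
*If $\kappa<\infty$, then in addition $(-1)^k\,\overline\chi(\Lambda_k)/B(\Lambda_k)\to\vartheta_-(\kappa)/\vartheta_+(\kappa)$.*

The plan is to replace the Betti numbers by the explicit terms $t_j=g_j\Lambda^j$ near $\Lambda_k$, and to exhibit a much larger Betti number at every other scale. By (2) and (6), we have $\overline\beta_j\le t_j$ for all $0\le j\le d$. For $1\le j=o(d/\log d)$, Theorem 3.1 i) and (5) give

$$\overline\beta_j(\Lambda)\ge\frac{c\,t_je^{-\Lambda}}{d(1+\Lambda)^2}\qquad\text{if }\Lambda\ge\lambda_j, \tag{11}$$

$$\overline\beta_j(\Lambda)\ge(1-o(1/d))\,t_j\qquad\text{if }\lambda_j\le\Lambda\le e^{-d/(4j)}. \tag{12}$$

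**Lemma 4.2.** *Let $1\le x=o(d/\log d)$, and suppose that $x$ is an integer or that $x\to\infty$. At $\Lambda=\Lambda_x$,*
$$\sum_{j=0}^d|\overline\beta_j-t_j|=o\Big(\sum_{j=0}^dt_j\Big).$$

*Proof.* By Lemma 3.3, $\Lambda_x=(1+1/x)^{-d/2}d^{O(1)}$. So (12) applies to all $j$ with $|j-x|\le x/10$. For all other $j$, the upper bound on $L''$ gives $\overline\beta_j\le t_j\le e^{-cd}g_x\Lambda^x$. The integer $j$ nearest to $x$ has $t_j\ge e^{-o(d)}g_x\Lambda^x$, so these other terms are negligible. $\square$

*Proof of Theorem 4.1.* At $\Lambda=\Lambda_k$, Lemma 3.3 and concavity give
$$t_{k+m}\le t_k\exp\Big(-\frac{|m|\,d}{8(k+2)^2}\Big). \tag{13}$$
In particular $\overline\beta_j\le(1-c/d)t_k$ for $j\ne k$. With (12), this proves the first assertion.

If $0<\kappa\le\infty$, then $L''\to-1/(2\kappa^2)$ within any bounded distance of $k$. For fixed $m$, we therefore have $t_{k+m}/t_k\to e^{-m^2/(4\kappa^2)}$ at $\Lambda_k$. If $\kappa<\infty$, then (13) justifies dominated convergence, and it also covers $\kappa=0$. By Lemma 4.2,
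$$B(\Lambda_k)/t_k\to\vartheta_+(\kappa),\qquad(-1)^k\,\overline\chi(\Lambda_k)/t_k\to\vartheta_-(\kappa).$$
This proves the last assertion and the lower bound on the supremum.

For the upper bound we may assume $\kappa>0$, so that $k\to\infty$. We distinguish four ranges of $\Lambda$. The estimates are uniform in each of them.

*Range 1: $\Lambda\le\lambda_4=(8/11)^{d/2}$.* By Lemma 3.3,
$$\overline\beta_k\le t_k\le2^dk^{d/2}d^{O(k)}(8/11)^{kd/2}\to0.$$
So it suffices to show $B(\Lambda)\ge c$. If $2^d\Lambda\le10$, isolated points give $\overline\beta_0\ge e^{-10}$. If $10\cdot2^{-d}\le\Lambda\le\lambda_1$, then $t_1\ge5$ and $t_2/t_1\le(4/5)^{d/2}d^{O(1)}$, so (2) gives $\overline\beta_1\ge3$. If $\lambda_1\le\Lambda\le\lambda_4$, then $t_1\ge\frac12(8/5)^{d/2}$, and (11) gives $\overline\beta_1\to\infty$.

*Range 2: $\lambda_4\le\Lambda\le e^{-2d/(3k)}$.* Let $j$ be the largest integer in $[4,k-1]$ with $\lambda_j\le\Lambda$. We claim that
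$$t_{j+1}/t_j\le\Lambda(1+1/j)^{d/2}d^{O(1)}\le e^{-cd/k}.$$
For $j=k-1$ this follows from the upper bound on $\Lambda$. Otherwise it follows from $\Lambda<\lambda_{j+1}$ and $\frac{(j+1)^2}{j(j+5/2)}\le1-\frac cj$. By log-concavity, $t_k\le e^{-cd/k}t_j$. Now (11) yields $\overline\beta_k=o(\overline\beta_j)$.

*Range 3: $e^{-2d/(3k)}\le\Lambda\le e^{-d/(3k)}$.* For fixed $N$, inequality (12) applies to all $j$ with $|j-k|\le N$. By the inequality of arithmetic and geometric means,
$$\frac{B}{\overline\beta_k}\ge(1-o(1))\sum_{|m|\le N}\frac{t_{k+m}}{t_k}\ge(1-o(1))\sum_{|m|\le N}\frac{\sqrt{g_{k+m}g_{k-m}}}{g_k}\longrightarrow\sum_{|m|\le N}e^{-m^2/(4\kappa^2)}.$$
Now let $N\to\infty$.

*Range 4: $\Lambda\ge e^{-d/(3k)}$.* If $\Lambda\le k$, then (10) and (11) give
$$\overline\beta_{k+3}/\overline\beta_k\ge d^{-O(1)}\Lambda^3g_{k+3}/g_k\ge e^{(1/2-o(1))d/k}\to\infty.$$
If $\Lambda\ge k$, the second inequality of (2) gives $\overline\beta_k\le(k+1)^2g_{k+1}\Lambda^ke^{-\Lambda}$. By (11),
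$$\overline\beta_{k+3}/\overline\beta_k\ge d^{-O(1)}g_{k+3}/g_{k+1}\to\infty.\qquad\square$$

*Example.* Poisson summation gives
$$\vartheta_+(\kappa)=2\sqrt\pi\,\kappa\sum_{m\in\mathbb Z}e^{-4\pi^2\kappa^2m^2},\qquad\vartheta_-(\kappa)=2\sqrt\pi\,\kappa\sum_{m\in\mathbb Z}e^{-\pi^2\kappa^2(2m+1)^2}>0 .$$
Hence the limiting share equals $1/2$ at $\kappa\approx0.564$. For $k\sim\sqrt d$, the $k$-th Betti number carries about $28\%$ of the homology at $\Lambda_k$. The Euler characteristic there still has the sign $(-1)^k$, but its size is only about $10^{-4}B(\Lambda_k)$.

The integral transform (1) carries the negative part of the theorem over to all bounded densities.

**Corollary 4.3.** *In the setting of Theorem 4.1, the supremum of $\overline\beta{}^F_k(\Lambda)/\sum_j\overline\beta{}^F_j(\Lambda)$ over all $\Lambda>0$ and all distributions $F$ on $\mathbb R^d$ with bounded density also tends to $1/\vartheta_+(\kappa)$.*

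*Proof.* If $\overline\beta_k\le\theta B$ at all scales, then (1) gives $\overline\beta{}^F_k\le\theta\sum_j\overline\beta{}^F_j$. So the uniform distribution maximizes the supremum over $\Lambda$. $\square$

## 5 Cancellation in the Euler Characteristic

At scales polynomial in $d$, the relevant degrees are no longer $o(d/\log d)$, and Lemma 3.4 stops being useful. Nevertheless, we can still compare $\overline\chi$ with the total homology.

**Theorem 5.1.** *Fix $A,\varepsilon>0$. For large $d$ and $d^{-A}\le\Lambda\le d^{2-\varepsilon}$,*
$$|\overline\chi(\Lambda)|\le\exp\Big(-\frac{\min(d,d^2/\Lambda)}{\log^{10}d}\Big)B(\Lambda).$$
*Moreover, whenever $e^{-o(\sqrt d)}\le\Lambda\le d^{2-\varepsilon}$, we have $\overline\chi(\Lambda)=o(B(\Lambda))$ and $\max_j\overline\beta_j(\Lambda)\le(\frac12+o(1))B(\Lambda)$.*

We compare both sides with $e^{-\Lambda}P(-\Lambda)$, the sum of the absolute values of the terms of $\overline\chi$. In this section, constants may depend on $A$.

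**Lemma 5.2.** *For large $d$ and $d^{-A}\le\Lambda\le d^2$, we have $B(\Lambda)\ge d^{-C}e^{-\Lambda}P(-\Lambda)$.*

*Proof.* Choose $j\in\{1,\dots,d-1\}$ which maximizes $q_j\Lambda^j$. Since $q_1\Lambda\ge1$, formula (6) gives $P(-\Lambda)\le d\,q_j\Lambda^j$.

Put $\alpha=d^{-5}$. We first show that at least half of the well-centred $j$-simplices have depth at least $\alpha$. This is trivial for $j=1$. Let $j\ge2$ and $a(\sigma)<\alpha$. The largest ball inside $\sigma$ about its centre touches a facet in a relative interior point. That point is the centre of the facet, so the facet is well-centred, and it is born before $\sigma$. If $R'$ is its radius, the opposite vertex lies at a distance between $(1-2\alpha)R'$ and $(1+2\alpha)R'$ from its centre.

By the Mecke formula, the rate of such $\sigma$ born by time $\Lambda$ is at most
$$q_{j-1}\Lambda^{j-1}\cdot\Lambda\big((1+2\alpha)^d-(1-2\alpha)^d\big)\le5\alpha d\Lambda\,q_j\Lambda^j\le\tfrac12q_j\Lambda^j.$$
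Since shape and size are independent, the same proportion applies in every interval of birth times.

Now consider well-centred $j$-simplices of depth at least $\alpha$ with birth time in $[\Lambda e^{-\delta},\Lambda]$, where $\delta=d^{-14}$. Their rate is at least $c\delta q_j\Lambda^j$. Rescale one of them as in Section 3. By (8) and Lemma 3.6 i), it has no proper coface if the ball $\{|y|^d\le e^{d^{-6}}\}$ contains no further point. This has probability at least $e^{-\Lambda-1}$.

By Lemma 3.6 iv), a point outside this ball is a witness if $|y|^2\le1+\alpha/(7d)$ and $w^2\ge|y|^2/(2d)$. As $j<d$, the Paley–Zygmund inequality for one squared coordinate shows that the second condition holds for at least $1/12$ of all directions. The expected number of such witnesses is thus at least $c\Lambda\alpha$. So one exists with probability at least $cd^{-A-5}$, independently of the ball being empty. Lemma 3.5 i) gives $\overline\beta_j(\Lambda)\ge d^{-C}e^{-\Lambda}q_j\Lambda^j$. $\square$

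**Lemma 5.3.** *For large $d$ and $d^{-A}\le\Lambda\le d^2$,*
$$\frac{|P(\Lambda)|}{P(-\Lambda)}\le\exp\Big(C\log^5d-c\,\frac{\min(d,d^2/\Lambda)}{\log^9d}\Big).$$

*Proof.* Put $\mu_i=\Lambda b_i(x/\sqrt d)^i$, where $b_0=1$, and choose $x>0$ such that $\sum_{i=1}^di\mu_i=d$. Let $N_1,\dots,N_d$ be independent Poisson variables with means $\mu_1,\dots,\mu_d$. Apply (3) to both $\Lambda$ and $-\Lambda$. Cauchy's estimate on the circle $|z|=x/\sqrt d$ then gives

$$\frac{|P(\Lambda)|}{P(-\Lambda)}\le\frac{\max_\theta\exp\big(-\sum_{i=1}^d\mu_i(1+\cos i\theta)\big)}{\mathbb P\big(\sum_{i=1}^diN_i=d\big)}. \tag{14}$$

Since $\omega_{m-1}/\omega_m\asymp\sqrt m$, we have
$$\frac{\mu_{i+1}}{\mu_i}\asymp x\sqrt{\frac{d-i}{d(i+1)}} .$$
Thus $\mu_i\le\Lambda(Cx)^i/\sqrt{i!}$ for all $i$, and $\mu_i\ge\Lambda(cx)^i/\sqrt{i!}$ for $i\le d/2$. The first bound implies $x\ge c\min(1,d/\Lambda)$. The second, with $i=\lceil\log d\rceil$ and $\mu_i\le d$, implies $x\le C\sqrt{\log d}$. With $Q=\lceil\log^2d\rceil$, it follows that $\sum_{i>Q}i\mu_i\le1$.

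For the numerator of (14), note that some $1\le i\le Q$ has $\mu_i\ge(d-1)/Q^2$. For this $i$,
$$\min(\mu_i,\mu_{i+1})\ge c\,Q^{-5/2}\min(d,d^2/\Lambda).$$
If $i\theta$ and $(i+1)\theta$ are both within $\zeta$ of $\pi$ modulo $2\pi$, then $\theta$ is within $2\zeta$ of $0$, and so $\pi\le(2i+1)\zeta$. Therefore $(1+\cos i\theta)+(1+\cos(i+1)\theta)\ge cQ^{-2}$ for all $\theta$. The numerator is at most $\exp(-cQ^{-9/2}\min(d,d^2/\Lambda))$.

For the denominator, prescribe $N_i=0$ for $i>Q$ and $N_i=\lfloor\mu_i\rfloor$ for $2\le i\le Q$. This has probability at least $e^{-1}(c/\sqrt d)^Q$. The value then required of $N_1$ is at most $d$ and lies in $[\mu_1,\mu_1+Q^2+1]$. Comparing with the mode, we see that it has probability at least $cd^{-1/2}(\mu_1/d)^{Q^2+2}$. Since $\mu_1\ge cd^{-A}$, the denominator is at least $\exp(-C\log^5d)$. $\square$

*Proof of Theorem 5.1.* The first assertion follows from the two lemmas, because $\min(d,d^2/\Lambda)$ is at least a fixed positive power of $d$.

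For the second, we may pass to subsequences. Only the case $\log d\ll\log(1/\Lambda)\ll\sqrt d$ remains. By Lemma 3.3, $\Lambda=\Lambda_x$ for some $x\sim d/(2\log(1/\Lambda))$, so that $\sqrt d\ll x\ll d/\log d$. Then $L''\to0$ within any bounded distance of $x$, whence $\max_jt_j=o(\sum_jt_j)$. The sequence $t_j$ is unimodal, so its alternating sum is at most $2\max_jt_j$ in absolute value. Lemma 4.2 now gives $\overline\chi=o(B)$.

Finally, the Betti numbers of even degree sum to $(B+\overline\chi)/2$ and those of odd degree to $(B-\overline\chi)/2$. Hence each of them is at most $(B+|\overline\chi|)/2$. $\square$

## 6 Outlook

Two questions are left open by these results.

The first concerns degrees of order $d/\log d$ and above. There, Theorem 5.1 only bounds the share of a single Betti number by $\frac12+o(1)$, and only for $\Lambda\le d^{2-\varepsilon}$. We do not know whether each of these Betti numbers is the largest one at some scale. Extending Theorem 3.1 would require controlling the critical simplices whose cycles are not killed by their first coface.

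The second concerns the zeros of $\overline\chi$. For any fixed $C$ and large $d$, Theorem 4.1 shows that $\overline\chi(\Lambda_k)$ has sign $(-1)^k$ for all $1\le k\le C\sqrt d$. We have not shown that $P$ has $d-1$ positive roots. Even if it does, the zeros in the range of Theorem 5.1 arise from an almost complete cancellation among Betti numbers. It would be interesting to know whether they are still related to the thresholds for homological percolation, as observed in low dimensions in [6].
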